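\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\tT}{\widetilde\Theta}
\newcommand{\dir}{\mathrm{dir}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Optimal Projection-Free Online Learning Without Tuning:\\ Oracle Sharing and Worst-Case Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work concerns online convex optimization with one call to a linear optimization oracle per round. For $L$-Lipschitz losses on a domain of diameter $D$, Weibel, Gaillard, Koolen and Taylor proved a regret bound of $1.76\,LDT^{3/4}$ for an online Frank--Wolfe algorithm tuned to $T$, $L$ and $D$, and of $2.20\,LDT^{3/4}$ when $T$ is unknown. We construct a deterministic algorithm that knows none of $T$, $L$, $D$ and has regret at most $(1+O(1/\log T))\,LDT^{3/4}$ simultaneously for all $T$. The same leading constant holds on all long intervals of time. No deterministic learner has a constant below $1$, even if it knows all three parameters. The main tool is a lemma showing that many tunings of online Frank--Wolfe can share one oracle call per round without loss in the leading term. We also give a simple anytime scheme with regret at most $1.25\,LDT^{3/4}$ for every $T\ge1$.
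\end{abstract}

\section{INTRODUCTION}

This work considers a learner who chooses points $x_1,x_2,\dots$ in a domain $\cK$. After choosing $x_t$, it pays $\ell_t(x_t)$ and sees a subgradient $g_t$ of $\ell_t$ at $x_t$. Its regret against $u\in\cK$ on the rounds $r,\dots,T$ is
\[
R_{[r,T]}\triangleq\sum_{t=r}^T\bigl(\ell_t(x_t)-\ell_t(u)\bigr)\le\sum_{t=r}^T\ip{g_t}{x_t-u},
\qquad R_T\triangleq R_{[1,T]} .
\]
All our upper bounds are proved for the linearized sum, for all $u\in\cK$ and for arbitrary, possibly adaptive, vectors $g_t$.

\paragraph{Assumptions and problem setup.}
The losses are convex and $\|g_t\|\le L$ in the Euclidean norm. The domain $\cK\subset\mathbb R^d$ is convex and compact, with diameter at most $D$. No regret bound below depends on $d$.

\paragraph{Related Work.}
Hazan and Kale \cite{HK12} introduced online Frank--Wolfe (OFW) and its $O(T^{3/4})$ regret. Our starting point is the main theorem of Weibel et al.\ \cite[Theorem 3.1]{W25}, which gives $R_T\le 4\cdot3^{-3/4}LDT^{3/4}$ for a tuning that depends on $T$, $L$ and $D$. Their anytime tuning has constant $5\cdot3^{-3/4}$. We know of no smaller upper constants in the literature. Other variants keep the rate $T^{3/4}$ while controlling regret on intervals \cite{GK22} or removing parameters by doubling \cite{WWZ25}.

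The exponent $3/4$ was recently shown to be optimal. With $b$ calls per round, Sinha \cite{S26} proves the lower bound $(2b)^{-1/4}LDT^{3/4}$ for deterministic learners. Weibel et al.\ \cite{W26} and Aggarwal \cite{A26} obtain the same order for randomized learners. For $b\le T$ they also prove upper bounds $c\,b^{-1/4}LDT^{3/4}$, with $c=4.8$ and $c=6$ respectively. Computations in \cite{W25,W26} suggest that the best constant for a \emph{known} horizon is about $1$.

Knowing the horizon can matter for leading constants. With two experts, the optimal anytime constant is strictly larger than the fixed-horizon one \cite{HLPR20}. Here there is a further obstacle. The usual way to remove a parameter is to run $k$ tunings in parallel, but splitting the oracle calls evenly among them multiplies the regret bound by $k^{1/4}$. Ensembles that share one \emph{projection} per round appear in \cite{Z22}.

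\paragraph{Algorithmic setup.}
The learner is given $x_1\in\cK$. After seeing $g_t$, it may submit one direction $q$ and receives some $v\in\argmin_{v'\in\cK}\ip q{v'}$. It plays convex combinations of $x_1$ and past oracle answers. For deterministic learners that access $\cK$ only through the oracle, feasibility forces this last property \cite[Lemma 1]{S26}.

\paragraph{Contributions.}
The main result (Theorem~\ref{thm:main}) is a deterministic algorithm whose only input is $x_1$ and which guarantees, for all $1\le r\le T$,
\[
R_{[r,T]}\le D\,(T-r+1)^{1/4}\Bigl(\sum_{t=r}^T\|g_t\|^2\Bigr)^{1/2}+O\Bigl(\frac{T^{3/4}}{\ln 2T}\Bigr).
\]
Thus the constants $1.76$ and $2.20$ of \cite{W25} both become $1+o(1)$, with no tuning. With a fixed number $b$ of calls per round the constant is $b^{-1/4}$ (Corollary~\ref{cor:b}). To certify that these constants are optimal, Section~\ref{sec:lower} sharpens the analysis of the hard instance of \cite{W26}. The main new tool is Lemma~\ref{lem:share}, on sharing the oracle.

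The constant in the remainder is large, so the main result is asymptotic. Theorem~\ref{thm:simple} gives a simple anytime scheme that improves both worst-case bounds of \cite{W25} at every horizon.

\section{BUILDING BLOCKS: AN ANYTIME SCHEME AND A SHARED ORACLE}

Section~\ref{sec:simple} analyzes a single OFW-type learner, and Section~\ref{sec:share} runs several learners on one oracle. As in \cite{W25}, the proofs use quadratic potentials.

\subsection{A simple anytime scheme}\label{sec:simple}

Algorithm~\ref{alg:simple} belongs to the fixed-coefficient class of \cite{W25}. Unlike standard OFW, it discounts old gradients.

\begin{algorithm}[H]
\caption{Discounted online Frank--Wolfe}\label{alg:simple}
\begin{algorithmic}[1]
\Require $x_1\in\cK$, $A_1>0$, $\sigma_t\in(0,1)$ for $t\ge1$. Set $y_1=0$.
\For{$t=1,2,\dots$}
\State Play $x_t$ and observe $g_t$.
\State $\dir_t\gets y_t+g_t$, \quad $v_t\gets\argmin_{v\in\cK}\ip{\dir_t}{v}$, \quad $x_{t+1}\gets x_t+\sigma_t(v_t-x_t)$
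\State $y_{t+1}\gets\bigl(\dir_t+2A_t(x_{t+1}-x_t)\bigr)/(1+\sigma_t)$, \quad $A_{t+1}\gets A_t/(1-\sigma_t^2)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:simple}
With $A_1=\frac{5L}{8D}$ and $\sigma_t^2=1-(\frac t{t+1})^{3/4}$, Algorithm~\ref{alg:simple} satisfies $R_T\le\frac54LDT^{3/4}$ for all $T\ge1$.
\end{theorem}

The theorem follows from the next lemma, proved in Appendix~\ref{a:simple}.

\begin{lemma}\label{lem:simple}
Put $\sigma_0=1$. For any parameters, any vectors $g_t$, and all $T\ge1$ and $u\in\cK$, Algorithm~\ref{alg:simple} satisfies
\[
\sum_{t=1}^T\ip{g_t}{x_t-u}\le A_1\|x_1-u\|^2+(A_T-A_1)D^2+\sum_{t=1}^T\frac{\|g_t\|^2}{2A_t(\sigma_{t-1}+\sigma_t)} .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Here $A_t=A_1t^{3/4}$, so
\[
R_T\le LD\Bigl(\frac58T^{3/4}+\frac4{5\sqrt3}\Sigma_T\Bigr),\qquad \Sigma_T\triangleq\sum_{t=1}^T\frac{\sqrt3}{t^{3/4}(\sigma_{t-1}+\sigma_t)}.
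\]
Concavity of $x^{3/4}$ gives $\sigma_t^2\ge\frac3{4(t+1)}$. The first term of $\Sigma_T$ is therefore below $1.08$. For $t\ge2$ we have $\sigma_{t-1}+\sigma_t\ge\sqrt{3/(t+1/2)}$ and $(t+\frac12)^2(t-1)\le t^3$, so the $t$-th term is at most $(t-1)^{-1/4}$. By convexity of $x^{-1/4}$,
\[
\Sigma_T\le1.08+\int_{1/2}^{T-1/2}x^{-1/4}\,dx\le\tfrac43T^{3/4}-\tfrac12T^{-1/4}+0.29\le1.35\,T^{3/4}.
\]
The last step uses the AM--GM inequality $\frac1{60}T^{3/4}+\frac12T^{-1/4}\ge4(60\cdot6^3)^{-1/4}>0.37$. Finally, $\frac58+\frac{4\cdot1.35}{5\sqrt3}<\frac54$.
\end{proof}

\subsection{Sharing one oracle among several tunings}\label{sec:share}

Consider $k$ learners with weights $p_i>0$ summing to one. Learner $i$ has a starting point $a_i\in\cK$, parameters $\eta_i,\sigma_i>0$, and a private vector $h_i$ that it adds to each gradient. Fix $\eps\in(0,1/10]$, assume $\sigma_i\le\eps^2/(2k)$, and set
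\begin{gather*}
\theta=1+5\eps,\qquad \delta_i=\frac{\eta_i}{\sigma_i},\qquad \bar\delta=\sum_ip_i\delta_i,\qquad
f_i=\frac{p_i\delta_i/\bar\delta+\eps/k}{1+\eps},\qquad \gamma_i=\frac{\sigma_i}{f_i},\\
M_{ij}=\frac{2p_ip_j}{\bar\delta(\sigma_i+\sigma_j)}+\mathbf 1_{\{i=j\}}\frac{\eps p_if_i}{\eta_i}.
\end{gather*}
Then $\sum_if_i=1$, $f_i\ge\eps/(2k)$ and $\gamma_i\le2k\sigma_i/\eps\le\eps$.

Each learner keeps a feasible point $x^i$ and a possibly infeasible gradient iterate $w^i$, a pairing also used in \cite{GK22}. One learner is served per round, as in block-coordinate Frank--Wolfe \cite{LJ13}. Its query depends, through $M$, on the errors $x^j-w^j$ of all the learners.

\begin{algorithm}[H]
\caption{Online Frank--Wolfe with a shared oracle}\label{alg:share}
\begin{algorithmic}[1]
\State $x^i\gets a_i$, $w^i\gets a_i$, $V^i\gets0$ for all $i$
\For{$t=1$ to $P$}
\State Predict $\sum_ip_ix^i$ and observe $g_t$.
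\State $w^i\gets w^i-\eta_i(g_t+h_i)$ for all $i$ \label{l:grad}
\State $z^i\gets x^i-w^i$ for all $i$, then $q^i\gets\frac{\eta_i}{p_i}\sum_jM_{ij}z^j$ for all $i$
\State Choose $I$ maximizing $c_i\triangleq\frac{p_i}{f_i\delta_i}\bigl(\ip{q^i}{z^i}+(1-\eps)\|q^i\|^2-\frac{\theta\sigma_i}2V^i\bigr)$.
\State $v\gets\argmin_{v'\in\cK}\ip{q^I}{v'}$
\State $V^I\gets(1-\gamma_I)(V^I+\gamma_I\|v-x^I\|^2)$, then $x^I\gets x^I+\gamma_I(v-x^I)$ and $w^I\gets w^I+\gamma_Iq^I$ \label{l:or}
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\pi^i$ be the probability measure on $\cK$ that starts at $\mathrm{Dirac}(a_i)$ and becomes $(1-\gamma_i)\pi^i+\gamma_i\mathrm{Dirac}(v)$ whenever $I=i$. By induction, its mean is $x^i$ and its variance $\int\|v-x^i\|^2d\pi^i(v)$ is $V^i$. A subscript $t$ denotes values at the start of round $t$.

\begin{lemma}\label{lem:share}
For any vectors $g_t$ and all $u_1,\dots,u_k\in\cK$, Algorithm~\ref{alg:share} satisfies
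\begin{multline*}
\sum_ip_i\sum_{t=1}^P\ip{g_t+h_i}{x^i_t-u_i}\le
\sum_ip_i\Bigl[\frac{\|u_i-a_i\|^2}{2\eta_i}+\frac{\theta\delta_i}2\sum_{t=1}^P\|g_t\|^2+\frac{\theta\sigma_i}{2\delta_i}\sum_{t=1}^PV^i_t\Bigr]\\
+\sum_ip_i\Bigl[\frac{Pk\delta_i\|h_i\|^2}{\eps^2}+\frac{D^2}{\delta_i}\Bigr].
\end{multline*}
\end{lemma}

The first bracket is the same as for $k=1$, when the learner has the oracle to itself. The second bracket will be of lower order. The proof is in Appendix~\ref{a:share}.

\section{TUNING-FREE ALGORITHM AND REGRET BOUND}

Lemma~\ref{lem:share} controls a weighted average over tunings. We turn it into a guarantee for each tuning by updating the weights between blocks of rounds. The update is regret matching \cite{HM00} with truncation at zero \cite{T14}. Tunings live on intervals of time, as in \cite{HS09}. We also use two standard facts.
\begin{itemize}
\item[(EW)] Run exponential weights with rate $\alpha$ over $k'$ predictors for $n'$ rounds. If the losses are linear and in each round lie in an interval of length $LD$, the weighted average has regret at most $(\ln k')/\alpha+\alpha n'L^2D^2/8$ against each predictor \cite[Theorem 2.2]{CBL06}.
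\item[(FW)] Let $F$ be a quadratic with Hessian $2A\cdot\mathrm{Id}$, $A>0$. Run Frank--Wolfe with steps $2/(l+2)$, $l=0,1,\dots$, for $J\ge3$ oracle calls. Each call reveals the gap $\max_{u\in\cK}\ip{\nabla F(a)}{a-u}$ of the current iterate $a$. The smallest of these gaps is at most $14AD^2/J$ \cite[Theorem 2]{J13}.
\end{itemize}

\subsection{Blocks, tunings and the algorithm}

\paragraph{Tunings.}
Block $n$ consists of the $B_n=n^3-(n-1)^3$ rounds $t$ with $(n-1)^3<t\le n^3$. Let $j_0\ge16$ be an absolute constant, fixed below. For each level $j\ge j_0$ put $N=2^j$ and $\omega=N^3/j^4$. A \emph{tuning} of level $j$ is a triple $(m,\rho,\lambda)$ with
\[
m\in\{\lceil lN/j^4\rceil:j^3\le l\le j^4\},\quad
\rho\in\{l\omega:1\le l\le j^4\},\quad
\lambda\in\{lN^{3/4}/j:1\le l\le j^2\},
\]
where $l$ ranges over integers. Let $s$ and $e$ be the smallest and largest integers $n\in[N/j,N]$ with $|n^3-m^3|\le\rho$, so that $s\le m\le e$. The tuning is \emph{alive} in the blocks $s<n\le e$. It is \emph{rising} if $n\le m$ and \emph{falling} otherwise. Its profile is
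\[
A(n)=\lambda\sqrt{2\bigl(\rho+\omega-|n^3-m^3|\bigr)},\qquad s\le n\le e .
\]

\paragraph{Parameters of block $n$.}
Let $k$ be the number of alive tunings, $\eps=1/\lceil\ln^2n\rceil$, $\theta=1+5\eps$ and $J=\lceil n^{9/8}\rceil$. Let $P_0$ be the largest multiple of $1/\eps$ not exceeding $B_n-kJ$, and let $P=(1-\eps)P_0$. For each alive tuning set
\begin{equation}\label{eq:par}
\underline A=\min\{A(n-1),A(n)\},\quad \beta_n=|A(n)-A(n-1)|,\quad
\eta=\frac1{2\underline A},\quad \delta=\sqrt{\frac{\theta P}{4\underline A\beta_n}},\quad \sigma=\frac\eta\delta .
\end{equation}
These choices give $\theta\sigma/(2\delta)=\beta_n/P$.

From now on, implied constants depend only on $L$ and $D$, and $\tO,\tT$ also hide absolute powers of the logarithm. A level with a tuning alive in block $n$ has $n\le N<jn$. Hence $j=\Theta(\ln n)$ and $k=\tO(1)$. We have $2\lambda^2\omega\le A(\cdot)^2\le4\lambda^2N^3$ and $\beta_n=2\lambda^2B_n/(A(n-1)+A(n))$. Therefore, uniformly over alive tunings and with absolute constants,
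\begin{equation}\label{eq:sizes}
A(n-1),A(n)=\tT(n^{9/4}),\quad \beta_n=\tT(n^{5/4}),\quad \delta=\tT(n^{-3/4}),\quad \sigma=\tT(n^{-3/2}).
\end{equation}
We can thus fix $j_0$ so that $\eps\le1/10$, $P_0\ge B_n/2$ and $\sigma\le\eps^2/(2k)$ whenever a tuning is alive. In blocks with no alive tuning, the algorithm plays $x_1$.

\paragraph{State of a tuning.}
A tuning carries a point $a\in\cK$, initially $x_1$, and a number $Y\ge0$, initially $0$. In each block $n$ of its life, Algorithm~\ref{alg:main} gives it a probability measure $\nu_n$ on $\cK$. Once its rising blocks are over, it forms the probability measure
\[
\mu=\frac1{A(m)}\Bigl(A(s)\,\mathrm{Dirac}(x_1)+\sum_{s<n\le m}\beta_n\nu_n\Bigr),
\]
whose mean we denote by $o\in\cK$. Define
\[
\varphi_n(u)=\begin{cases}\int\|v-u\|^2\,d\nu_n(v)&\text{if rising,}\\[2pt]
\int\|v-o\|^2\,d\nu_n(v)-\|u-o\|^2&\text{if falling,}\end{cases}
\qquad
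h=\begin{cases}0&\text{if rising,}\\[2pt] \frac{2\beta_n}P(o-a)&\text{if falling.}\end{cases}
\]
We add an index $i$ when several tunings are involved.

\begin{algorithm}[H]
\caption{Tuning-free online Frank--Wolfe, block $n$}\label{alg:main}
\begin{enumerate}
\item Let $Y^*=\max_iY_i$. \emph{Select} the alive tunings with $Y_i\ge n^{-1/4}Y^*$. Give them weights $p_i\propto Y_i$, or uniform weights if $Y^*=0$.
\item Start Algorithm~\ref{alg:share} on the selected tunings, with their $p_i,a_i,h_i,\eta_i,\sigma_i$. For each alive tuning, also start a \emph{guard}: Algorithm~\ref{alg:simple} from the point $a$, with $A_1=\underline A$ and $\sigma_t=n^{-3/2}$.
\item In the first $P_0$ rounds, play the average of these $k+1$ predictions given by (EW) with rate $P_0^{-1/2}$. Split these rounds into cycles of length $1/\eps$. The first oracle call of each cycle goes to a guard, in cyclic order. The other calls go to Algorithm~\ref{alg:share}. A predictor takes a step only when it has the call, and then uses the sum of the gradients observed since its previous step.
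\item Let $\Lambda=\sum\ip{g_t}{x_t}$ and $G=\sum g_t$, summed over these $P_0$ rounds. Let $S_n$ be the sum of the squared norms of the $P$ vectors given to Algorithm~\ref{alg:share}. Set $\nu_n=\frac1P\sum_{t=1}^P\pi^i_t$ for a selected tuning $i$, and $\nu_n=\mathrm{Dirac}(a)$ for the others.
\item In the remaining rounds, play $x_1$. For each alive tuning, spend $J$ calls on (FW), started at $a$, for
\[
F(u)=\ip Gu+A(n-1)\|u-a\|^2+\beta_n\varphi_n(u).
\]
Let $a^+$ be the iterate with the smallest gap, and define the \emph{excess} $E=\Lambda-F(a^+)-\theta\delta S_n/2$.
\item For each alive tuning, set $a\gets a^+$ and $Y\gets\max\{0,Y+E\}$.
\end{enumerate}
\end{algorithm}

The algorithm makes at most one oracle call per round and never uses $L$, $D$ or a horizon. It needs only the means and variances of the measures. Round $t$ therefore takes $d\cdot\mathrm{polylog}(t)$ arithmetic operations and memory.

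\subsection{Regret bound}

\begin{theorem}\label{thm:main}
Assume that the losses are convex with $\|g_t\|\le L$, and that the convex compact domain $\cK$ has diameter at most $D$. There is a constant $C$, depending only on $L$ and $D$, such that Algorithm~\ref{alg:main} satisfies, for all $1\le r\le T$ and $u\in\cK$,
\[
R_{[r,T]}\le D\,(T-r+1)^{1/4}\Bigl(\sum_{t=r}^T\|g_t\|^2\Bigr)^{1/2}+\frac{C\,T^{3/4}}{\ln 2T}.
\]
In particular, $R_T\le\bigl(LD+C/\ln2T\bigr)T^{3/4}$ for all $T\ge1$.
\end{theorem}

If $L$ and $D$ are known, running the algorithm on $\cK/D$ and $g_t/L$ makes $C$ an absolute multiple of $LD$. The proof relies on two lemmas, proved in Appendices~\ref{a:block} and~\ref{a:excess}.

\begin{lemma}\label{lem:block}
In every block $n$ with an alive tuning:
\begin{enumerate}
\item[(i)] $\sum_{i\text{ selected}}p_iE_i\le\tO(n)$;
\item[(ii)] every alive tuning has $E\le\tO(n^{5/4})$;
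\item[(iii)] for every alive tuning and every $u\in\cK$, with sums over the whole block,
\begin{multline*}
\sum_t\ip{g_t}{x_t-u}\le E+A(n-1)\|u-a\|^2-A(n)\|u-a^+\|^2+\beta_n\varphi_n(u)\\
+\frac{\sum_t\|g_t\|^2+O(\eps B_n)}{4\lambda}+\tO(n^{9/8}).
\end{multline*}
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:excess}
The excesses of a tuning over any consecutive blocks of its life, the last being block $n$, sum to at most $\tO(n^2)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $u\in\cK$. Write $R(n_1,n_2)$ for the linearized regret over the blocks $n_1<n\le n_2$. These blocks contain $H=n_2^3-n_1^3$ rounds. Let $S$ be the sum of $\|g_t\|^2$ over them.

\emph{Step 1: the bound given by one tuning.} Take a tuning of level $j$ with $s\le n_1<n_2\le e$. We claim that
\begin{equation}\label{eq:phi}
\sum_{n_1<n\le n_2}\beta_n\varphi_n(u)\le A(m)D^2 .
\end{equation}
The rising weights $\beta_n$ sum to at most $A(m)$, and so do the falling ones. If $n_2\le m$, the claim follows from $\varphi_n(u)\le D^2$. Otherwise let $\chi=\int\|v-u\|^2d\mu(v)\in[0,D^2]$. The rising terms are nonnegative, and all of them together sum to at most $A(m)\chi$. In a falling block, since $o$ is the mean of $\mu$,
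\[
\varphi_n(u)=\iint\|v-v'\|^2\,d\nu_n(v)\,d\mu(v')-\chi\le D^2-\chi .
\]
The falling terms thus contribute at most $A(m)(D^2-\chi)$, which proves \eqref{eq:phi}.

Now sum Lemma~\ref{lem:block}(iii) over the blocks. The distance terms telescope, and $\eps=O(j^{-2})$ throughout. With \eqref{eq:phi} and Lemma~\ref{lem:excess}, we get
\begin{equation}\label{eq:one}
R(n_1,n_2)\le\bigl(A(n_1)+A(m)\bigr)D^2+\frac{S+C_1N^3/j^2}{4\lambda}+\tO(N^{17/8}),
\end{equation}
where $C_1>0$ does not depend on the tuning.

\emph{Step 2: choosing the tuning.} Let $j\ge j_0$ and $N/j\le n_1<n_2\le N$. Consecutive grid values of $m$ differ by at most $2N/j^4$, so their cubes differ by at most $6\omega$. Choose $m$ with $m^3$ within $3\omega$ of $(n_1^3+n_2^3)/2$. Choose the smallest grid value $\rho\ge\max\{|n_1^3-m^3|,|n_2^3-m^3|\}$. Then $s\le n_1<n_2\le e$, $\rho\le H/2+4\omega$ and $|n_1^3-m^3|\ge H/2-3\omega$. Hence
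\[
A(m)\le\lambda\sqrt{H+10\omega},\qquad A(n_1)\le4\lambda\sqrt\omega .
\]
For every grid value $\lambda$, \eqref{eq:one} is therefore at most $\alpha_1\lambda+\alpha_2/\lambda+\tO(N^{17/8})$, where
\[
\alpha_1=D^2(\sqrt H+8\sqrt\omega)=O(N^{3/2}),\qquad \alpha_2=\tfrac14(S+C_1N^3/j^2)=O(N^3).
\]
If $\sqrt{\alpha_2/\alpha_1}\le jN^{3/4}$, round this number up to the grid. This gives $\alpha_1\lambda+\alpha_2/\lambda\le2\sqrt{\alpha_1\alpha_2}+\alpha_1N^{3/4}/j$. Otherwise $\lambda=jN^{3/4}$ gives $\alpha_1\lambda+\alpha_2/\lambda\le2\alpha_2/\lambda=O(N^{9/4}/j)$. Since $\omega^{1/4}=N^{3/4}/j$, in both cases
\begin{equation}\label{eq:level}
R(n_1,n_2)\le DH^{1/4}\sqrt S+O(N^{9/4}/j).
\end{equation}

\emph{Step 3: arbitrary intervals.} Any run of blocks with indices in $(2^{i-1},2^i]$ has regret at most $O(2^{9i/4})$. This follows from \eqref{eq:level} if $i\ge j_0$, and from the bound $LD$ per round otherwise. Summing a geometric series gives $R(n_1,n')\le O(n'^{\,9/4})$ for all $0\le n_1<n'$.

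Given $0\le n_1<n_2$, let $N=2^j$ be the smallest power of two with $N\ge n_2$. If $j<j_0$, the regret is $O(1)$. If $j\ge j_0$ and $n_1<N/j$, split at $n'=\lceil N/j\rceil<n_2$. The first part costs at most $O(N^{9/4}/j)$, and \eqref{eq:level} applies to the second. In all cases,
\[
R(n_1,n_2)\le DH^{1/4}\sqrt S+O\bigl(n_2^{9/4}/\ln 2n_2\bigr).
\]
Finally, $[r,T]$ consists of a possibly empty run of whole blocks with $n_2^3\le T$ and of $O(T^{2/3})$ other rounds. Each of those rounds costs at most $LD$.
\end{proof}

\subsection{Extension to several oracle calls per round}

\begin{corollary}\label{cor:b}
For each fixed $b\ge1$, there is a deterministic algorithm with at most $b$ calls per round that knows none of $T$, $L$, $D$ and satisfies $R_T\le\bigl(b^{-1/4}LD+C_b/\ln2T\bigr)T^{3/4}$ for all $T\ge1$. Here $C_b$ depends only on $b$, $L$ and $D$.
\end{corollary}

\begin{proof}
In each round, play the current prediction of Algorithm~\ref{alg:main}, then feed it $g_t$ for $b$ simulated rounds. Let $\mathcal L$ be the total distance moved by its predictions in the first $bT$ simulated rounds. Theorem~\ref{thm:main} gives
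\[
bR_T\le LD(bT)^{3/4}+C(bT)^{3/4}/\ln2T+bL\mathcal L .
\]
Within block $n$, each predictor moves by $\tO(n^{-3/2})$ per round, by \eqref{eq:sizes} and $\gamma_i\le2k\sigma_i/\eps$. Each exponential weight changes by a factor $1+O(1/n)$ per round. There are also two jumps, from and to $x_1$. The block therefore contributes $\tO(n)$ to $\mathcal L$, and $\mathcal L=\tO((bT)^{2/3})$.
\end{proof}

\subsection{Where the construction comes from}

This subsection is motivation only. Suppose that oracle answers behaved like independent samples with a prescribed mean. A learner that receives a fraction $f_i$ of the calls would see its sampling variance grow from order $\delta_i^2$ to order $\delta_i^2/f_i$. In a mixture, however, variances carry the weights $p_i^2$, and
\[
\min_{f_1+\dots+f_k=1}\ \sum_i\frac{p_i^2\delta_i^2}{f_i}=\Bigl(\sum_ip_i\delta_i\Bigr)^2,\qquad\text{attained at }f_i\propto p_i\delta_i .
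\]
So the mixture would lose nothing. Real oracle answers may correlate the errors of different learners, and the cross terms in the queries counteract this. The first part of $M$ is the solution of the Lyapunov equation $(\sigma_i+\sigma_j)M_{ij}=2p_ip_j/\bar\delta$. It makes the potential decrease in proportion to the squared error of the mixture.

\section{TIGHTNESS OF THE LEADING CONSTANT}\label{sec:lower}

The instance below is the chain with square-root profile of \cite{W26}, with small changes to the coefficients. Their analysis uses the part of the chain before the current round. Using both parts gains the missing factor $\sqrt2$. The rotation argument is classical \cite{NY83} and is applied to this problem in \cite{S26}.

\begin{proposition}\label{prop:lower}
Fix $T,b,L,D$ and $d=2bT$. For every deterministic learner with at most $b$ calls per round, there is an instance with linear losses on which
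\[
R_T\ge\frac{LD\,T}{(\sqrt{bT}+2)^{1/2}}=(1-o(1))\,b^{-1/4}LDT^{3/4}.
\]
\end{proposition}

\begin{proof}
Let $N=bT$, $r_i=\sqrt{2\min(i,N-i)+1}$ and $\tau_j=1/\min(r_{j-1},r_j)$. With orthonormal vectors $e_0,\dots,e_N,e'_1,\dots,e'_N$, define
\[
\bar v_i=\sqrt{1+r_i}\,e_i+\sum_{j=1}^i\sqrt{\tau_j}\,e'_j,\qquad0\le i\le N.
\]

\emph{Diameter.} Since $|r_j^2-r_{j-1}^2|\le2$, we have $|r_j-r_{j-1}|\le\tau_j$. Also $\tau_j$ is the value at $j-\frac12$ of the convex function $(2\min(x,N-x))^{-1/2}$, whose integral over $(0,N)$ is $2\sqrt N$. So for $i<l$,
\[
\|\bar v_i-\bar v_l\|^2=2+r_i+r_l+\sum_{i<j\le l}\tau_j\le2+r_0+r_N+\sum_{j=1}^N\tau_j\le4+2\sqrt N .
\]

\emph{Separation.} For $1\le\kappa\le N$, let $\zeta_\kappa$ be the shortest vector $\sum_ic_i\bar v_i$ with $\sum_{i<\kappa}c_i=1$ and $\sum_{i\ge\kappa}c_i=-1$. Put $C_j=\sum_{i<j}c_i$, so that $C_0=C_{N+1}=0$ and $C_\kappa=1$. Then
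\[
\|\zeta_\kappa\|^2=\sum_{i=0}^N(1+r_i)c_i^2+\sum_{j=1}^N\tau_jC_j^2 .
\]
Set $\tau_0=\tau_{N+1}=1$. As $r_i\tau_i\ge1$ and $r_i\tau_{i+1}\ge1$, the AM--GM inequality gives
\[
(1+r_i)c_i^2+\tau_iC_i^2\ge C_{i+1}^2-C_i^2,\qquad (1+r_i)c_i^2+\tau_{i+1}C_{i+1}^2\ge C_i^2-C_{i+1}^2 .
\]
Summing the first over $i<\kappa$ and the second over $i\ge\kappa$ yields $\|\zeta_\kappa\|^2\ge2$. By minimality, $\ip{\zeta_\kappa}{\bar v_i-\bar v_N}$ equals $\|\zeta_\kappa\|^2$ for $i<\kappa$ and $0$ for $i\ge\kappa$.

\emph{Rotation.} The spaces $W_i=\mathrm{span}\{\bar v_l-\bar v_N:l\ge i\}$ are nested and have dimension $N-i$. Identify $W_0$ with $\mathbb R^N$ isometrically, so that $W_i$ consists of the vectors whose first $i$ coordinates vanish. Put $\hat v_i=\bar v_i-\bar v_0$. For $i<N$ we have $\hat v_i\perp W_{i+1}$, so $\hat v_i$ is supported on the first $i+1$ coordinates. Likewise $\zeta_\kappa$ is supported on the first $\kappa$. The points $\hat v_i,\dots,\hat v_N$ agree on the first $i$ coordinates.

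Let $\cK$ be the convex hull of the points $U\hat v_i$, where $U$ is a $2N\times N$ matrix with orthogonal columns of norm $D/(4+2\sqrt N)^{1/2}$. Set $x_1=0$ and $g_t=L\,U\zeta_\kappa/\|U\zeta_\kappa\|$ with $\kappa=b(t-1)+1$. The oracle returns the minimizing vertex of least index. We may assume exactly $b$ calls per round.

Choose the first column of $U$ arbitrarily. After the $i$-th query, choose column $i+1$ orthogonal to all earlier columns and to the first $i$ queries. Query $i$ then takes the same value on $U\hat v_i,\dots,U\hat v_N$. Its answer thus has index at most $i$ and depends only on the first $i+1$ columns. Inductively, everything the learner sees before query $i$ depends only on the first $i$ columns, so the construction is consistent. Any remaining columns are chosen orthogonal to all queries.

Hence $x_t$ is a convex combination of vertices of index at most $b(t-1)$. Against $u=U\hat v_N$, each round costs at least $LD\sqrt2/(4+2\sqrt N)^{1/2}$.
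\end{proof}

\section{CONCLUSION}

For deterministic projection-free online learning, not knowing the horizon, the Lipschitz constant or the diameter costs nothing at leading order. One algorithm attains the optimal constant at all horizons and on all intervals $[r,T]$ of length much larger than $T/\ln^{4/3}T$.

Three questions remain. (1)~What is the smallest remainder that an anytime algorithm can have? (2)~What is the best anytime constant for fixed-coefficient methods? By Theorem~\ref{thm:simple} and Proposition~\ref{prop:lower}, it lies in $[1,5/4]$. (3)~Can a method that stores a bounded number of vectors attain the constant $1$ at all horizons?

\appendix
\section*{Supplementary Materials}
\section{Omitted proofs}

\subsection{Detailed proof of Lemma~\ref{lem:simple}}\label{a:simple}

Let $\psi_1=0$ and $\psi_t=\|y_t\|^2/(2A_t(1-\sigma_{t-1}))$ for $t\ge2$. Define the potential
\[
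\Phi_t=A_t\|x_t-u\|^2-\ip{y_t}{x_t-u}+\psi_t .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\frac{\|\dir_t\|^2}{2A_t(1+\sigma_t)}-\psi_t\le\frac{\|g_t\|^2}{2A_t(\sigma_{t-1}+\sigma_t)},
\end{equation}
with equality for $t=1$.

Write $X=x_t-u$, $V=v_t-u$ and $\sigma=\sigma_t$. Substituting the updates and using $A_{t+1}(1-\sigma)=A_t/(1+\sigma)$, we find
\[
\psi_{t+1}-\ip{y_{t+1}}{x_{t+1}-u}
=\frac{\|\dir_t\|^2}{2A_t(1+\sigma)}+\frac{\sigma\ip{\dir_t}V}{1+\sigma}-\ip{\dir_t}X-2A_{t+1}\sigma(1-\sigma)\ip{V-X}X .
\]
We also have
\[
\|x_{t+1}-u\|^2-2\sigma(1-\sigma)\ip{V-X}X=(1-\sigma^2)\|X\|^2+\sigma^2\|V\|^2 .
\]
Together these give the identity
\[
\ip{g_t}X+\Phi_{t+1}-\Phi_t=(A_{t+1}-A_t)\|V\|^2+\frac{\sigma\ip{\dir_t}V}{1+\sigma}+\frac{\|\dir_t\|^2}{2A_t(1+\sigma)}-\psi_t .
\]
Here $\|V\|\le D$, and $\ip{\dir_t}V\le0$ by optimality of $v_t$. We use this identity for $t<T$. For $t=T$ we use instead
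\[
\ip{g_T}X-\Phi_T=\ip{\dir_T}X-A_T\|X\|^2-\psi_T\le\frac{\|\dir_T\|^2}{4A_T}-\psi_T\le\frac{\|\dir_T\|^2}{2A_T(1+\sigma_T)}-\psi_T .
\]
Summing over $t$, applying \eqref{eq:cs} and using $\Phi_1=A_1\|x_1-u\|^2$ proves the lemma. \qed

\subsection{Detailed proof of Lemma~\ref{lem:share}}\label{a:share}

Since $1/(\sigma_i+\sigma_j)=\int_0^\infty e^{-\sigma_ix}e^{-\sigma_jx}dx$, the matrix $M$ is positive semidefinite. Define
\[
\Psi=\frac12\sum_{i,j}M_{ij}\ip{x^i-w^i}{x^j-w^j}+\sum_ip_i\Bigl(\frac{\|w^i-u_i\|^2}{2\eta_i}-\frac{\theta V^i}{2\delta_i}\Bigr).
\]
Fix a round. Let $\Delta_1$ and $\Delta_2$ be the changes of $\Psi$ in lines~\ref{l:grad} and~\ref{l:or}. Below, all variables have the values they hold between these two lines. In particular $x^i=x^i_t$ and $V^i=V^i_t$.

\emph{The gradient step.} The function $\Psi$ is convex in $(w^1,\dots,w^k)$. Its gradient in $w^i$ is $\frac{p_i}{\eta_i}(w^i-u_i-q^i)$. Hence $\Delta_1\le\sum_ip_i\ip{g_t+h_i}{q^i+u_i-w^i}$, that is,
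\begin{equation}\label{eq:d1}
\sum_ip_i\ip{g_t+h_i}{x^i-u_i}+\Delta_1\le\sum_ip_i\ip{g_t+h_i}{z^i+q^i}.
\end{equation}

\emph{The oracle step.} Drop the index $I$. The difference $x-w$ changes by $\gamma(v-x-q)$. With $\kappa=M_{II}\gamma\eta/p$, expanding the squares gives
\[
\Delta_2=\frac{p\gamma}\eta\Bigl[\ip q{v-u}-\ip qz-\Bigl(1-\frac\gamma2\Bigr)\|q\|^2+\frac\kappa2\|v-x-q\|^2+\frac{\theta\sigma}2\bigl(V-(1-\gamma)\|v-x\|^2\bigr)\Bigr].
\]
Optimality of $v$ gives $\ip q{v-u}\le0$. Next,
\[
\kappa=\sigma\Bigl(\frac{p\delta}{\bar\delta f}+\eps\Bigr)\le(1+2\eps)\sigma,\qquad
\|v-x-q\|^2\le(1+\eps)\|v-x\|^2+(1+1/\eps)\|q\|^2 .
\]
After these substitutions the coefficient of $\|v-x\|^2$ is nonpositive, because $\gamma\le\eps$ and $(1+2\eps)(1+\eps)\le(1+5\eps)(1-\eps)$. The coefficient of $\|q\|^2$ is at most
\[
-1+\frac\eps2+\frac{\eps^2}4(1+2\eps)(1+1/\eps)\le-(1-\eps).
\]
As $p\gamma/\eta=p/(f\delta)$, we obtain $\Delta_2\le-c_I\le-\sum_if_ic_i$.

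Put $\bar z=\sum_ip_iz^i$. Symmetrizing in $i$ and $j$,
\[
\sum_i\frac{p_i}{\delta_i}\ip{q^i}{z^i}=\sum_{i,j}\frac{\sigma_i+\sigma_j}2M_{ij}\ip{z^i}{z^j}=\frac{\|\bar z\|^2}{\bar\delta}+\sum_i\frac{\eps p_if_i}{\delta_i}\|z^i\|^2 .
\]
Therefore
\begin{equation}\label{eq:d2}
\Delta_2\le-\frac{\|\bar z\|^2}{\bar\delta}-\sum_i\frac{p_i}{\delta_i}\Bigl(\eps f_i\|z^i\|^2+(1-\eps)\|q^i\|^2-\frac{\theta\sigma_i}2V^i\Bigr).
\end{equation}

\emph{Combining the two steps.} The right side of \eqref{eq:d1} equals
\[
\ip{g_t}{\bar z}+\sum_ip_i\ip{h_i}{z^i}+\sum_ip_i\ip{g_t+h_i}{q^i}.
\]
Add \eqref{eq:d2}, and apply $\ip y{y'}-c\|y'\|^2\le\|y\|^2/(4c)$ to each of these inner products. The result is at most
\begin{multline*}
\sum_ip_i\Bigl[\frac{\delta_i\|g_t\|^2}4+\frac{\delta_i\|h_i\|^2}{4\eps f_i}+\frac{\delta_i\|g_t+h_i\|^2}{4(1-\eps)}+\frac{\theta\sigma_i}{2\delta_i}V^i\Bigr]\\
\le\sum_ip_i\Bigl[\frac{\theta\delta_i}2\|g_t\|^2+\frac{k\delta_i}{\eps^2}\|h_i\|^2+\frac{\theta\sigma_i}{2\delta_i}V^i\Bigr].
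\end{multline*}
The last inequality uses $\|g_t+h_i\|^2\le(1+\eps)\|g_t\|^2+(1+1/\eps)\|h_i\|^2$, $1/(1-\eps)\le\theta$ and $f_i\ge\eps/(2k)$.

It remains to sum over the rounds. Initially $\Psi=\sum_ip_i\|a_i-u_i\|^2/(2\eta_i)$. At the end $\Psi\ge-\sum_ip_iD^2/\delta_i$, since $V^i\le D^2$ and $\theta\le2$. \qed

\subsection{Detailed proof of Lemma~\ref{lem:block}}\label{a:block}

By (EW), $\Lambda$ exceeds the linear loss of each of the $k+1$ predictors by at most $\tO(n)$. A predictor does not move between its steps, so its loss equals its loss on the summed gradients that it receives.

\emph{(i)} Consider a selected tuning and any $u\in\cK$. If the tuning is rising, then $V_t\le\int\|v-u\|^2d\pi_t(v)$. If it is falling, then, writing $x$ for the mean of $\pi_t$,
\begin{align*}
V_t&=\int\|v-o\|^2d\pi_t(v)-\|x-o\|^2\\
&=\int\|v-o\|^2d\pi_t(v)-\|u-o\|^2+\|u-a\|^2-\|x-a\|^2+2\ip{o-a}{x-u}.
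\end{align*}
Drop the term $-\|x-a\|^2$, multiply by $\theta\sigma/(2\delta)=\beta_n/P$, and sum over the $P$ steps. Recall that $A(n-1)$ equals $\underline A$ in a rising block and $\underline A+\beta_n$ in a falling one. In both cases, for tuning $i$,
\[
\frac{\|u-a\|^2}{2\eta}+\frac{\theta\sigma}{2\delta}\sum_{t=1}^PV^i_t\le A(n-1)\|u-a\|^2+\beta_n\varphi_n(u)+\sum_{t=1}^P\ip h{x^i_t-u}.
\]
Insert this in Lemma~\ref{lem:share} with $u_i=a_i^+$. The inner products with $h_i$ cancel. By \eqref{eq:sizes}, $\|h_i\|=\tO(n^{-3/4})$, so the second bracket in that lemma is $\tO(n^{3/4})$. The loss of Algorithm~\ref{alg:share} is thus at most
\[
\sum_ip_i\bigl(F_i(a_i^+)+\theta\delta_iS_n/2\bigr)+\tO(n^{3/4}),
\]
which proves (i).

\emph{(ii)} A guard receives at most $3n^2$ vectors, each of norm at most $kL/\eps=\tO(1)$. We count its last incomplete group of rounds as one more vector; no oracle call is needed for that. Its parameters satisfy
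\[
\underline A\le A_t\le\underline A(1-n^{-3})^{-3n^2}=\underline A\,(1+O(1/n)).
\]
By Lemma~\ref{lem:simple} with $u=a^+$ and by \eqref{eq:sizes}, its loss is at most $\ip G{a^+}+\underline A\|a^+-a\|^2+\tO(n^{5/4})$. As $\underline A\le A(n-1)$ and $\varphi_n(a^+)\ge-D^2$, this is at most $F(a^+)+\tO(n^{5/4})$. This proves (ii).

\emph{(iii)} In both rising and falling blocks, $F$ has Hessian $2A(n)\cdot\mathrm{Id}$. By (FW), for all $u\in\cK$,
\[
F(a^+)\le F(u)-A(n)\|u-a^+\|^2+14A(n)D^2/J .
\]
The last term is $\tO(n^{9/8})$. So is the regret of the final $B_n-P_0\le kJ+1/\eps$ rounds. Since $\Lambda=E+F(a^+)+\theta\delta S_n/2$, it remains to bound $\theta\delta S_n/2$.

Using $\beta_n=2\lambda^2B_n/(2\underline A+\beta_n)$ and $P\le B_n$ in \eqref{eq:par}, and then $\beta_n/\underline A=\tO(1/n)$,
\[
\delta^2\le\frac\theta{4\lambda^2}\Bigl(1+\frac{\beta_n}{2\underline A}\Bigr)=\frac{1+O(\eps)}{4\lambda^2}.
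\]
Algorithm~\ref{alg:share} receives one sum of two gradients per cycle and single gradients otherwise. Hence $S_n\le\sum_t\|g_t\|^2+2\eps B_nL^2$, and
\[
\frac{\theta\delta S_n}2\le\frac{\sum_t\|g_t\|^2+O(\eps B_n)}{4\lambda}.
\]
This proves (iii). \qed

\subsection{Detailed proof of Lemma~\ref{lem:excess}}\label{a:excess}

Each update gives $Y^+\ge Y+E$, and $Y\ge0$ always. A sum of consecutive excesses ending at block $n$ is therefore at most the value of $Y$ after block $n$. We show that this value is $\tO(n^2)$.

Fix block $n$, and now write $Y$ and $Y^+$ for the vectors indexed by the alive tunings. Let $\xi=\tO(n)$ and $U=\tO(n^{5/4})$ be nonnegative upper bounds from Lemma~\ref{lem:block}(i) and (ii). Put $W=kn^{1/4}U$ and $\widetilde E_i=\max\{E_i,-W\}\in[-W,U]$. Then $0\le Y_i^+\le|Y_i+\widetilde E_i|$, so
\[
\|Y^+\|^2\le\|Y\|^2+2\sum_iY_i\widetilde E_i+kW^2 .
\]
The tunings that are not selected contribute at most $kn^{-1/4}Y^*U$ to the sum. For the selected ones there are two cases.
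\begin{itemize}
\item If one of them has $\widetilde E_i=-W$, their contribution is at most $-n^{-1/4}Y^*W+kY^*U=0$.
\item Otherwise $\widetilde E_i=E_i$ for all of them, and their contribution is at most $kY^*\xi$ by Lemma~\ref{lem:block}(i).
\end{itemize}
Since $Y^*\le\|Y\|$, we conclude that
\[
\|Y^+\|^2\le\|Y\|^2+\|Y\|\cdot\tO(n)+\tO(n^3).
\]
Between blocks, new tunings enter with value $0$ and expired ones leave. Neither event increases the norm. Let $Z$ be the largest value of $\|Y^+\|$ over the blocks up to $n$. Summing gives $Z^2\le Z\cdot\tO(n^2)+\tO(n^4)$, and hence $Z=\tO(n^2)$. \qed

\end{document}
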